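\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}

\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[Nested optimal designs for the Bradley--Terry--Luce model]
{Nested optimal designs for the Bradley--Terry--Luce model and the
price of small choice sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

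\subjclass[2020]{Primary: 62K05, 62R01 Secondary: 62J15, 05C50}

\begin{abstract}
We determine the locally $D$-optimal design of a choice experiment in
the Bradley--Terry--Luce model, for any number of alternatives and all
parameters, when every subset of the alternatives may be offered. The
design is unique, its choice sets are nested, its weights are
explicit, and its optimality regions are simplicial cones. For choice
sets of size at most $k$ we construct a design whose efficiency
relative to this optimum is always at least
$(1-\frac1k)(1-\frac1{2k})$. The guarantee is nearly best possible.
For paired comparisons it is $3/8$, and no design can guarantee
$0.417$. For choice sets of a fixed size $k\ge3$ we show that
hypertrees with more than one set are never optimal, and we find
rational formulas for optimal designs with full support.

\vspace{5pt}
\noindent {\it Key words and phrases:}
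discrete choice, multinomial logit model, optimal design, paired
comparisons
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an experimenter wants to measure how attractive each of
$m$ alternatives is, and can do so only by showing some of them to a
respondent and recording which one is picked. If two alternatives are
shown at a time, the standard model is that of Bradley and
Terry~\cite{BT52}. Its extension to larger choice sets is due to
Luce~\cite{Luc59}. Under the name multinomial logit model it is the
basic tool of discrete choice analysis~\cite{McF74}. The design
problem is to decide which sets to show, and how often. Louviere and
Woodworth~\cite{LW83} treated the presence of each alternative as a
two-level factor, so that every subset is a possible choice set. Most
later work fixes or bounds the size of the sets.

The best design depends on the unknown parameters. Much of the exact
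theory avoids this difficulty by assuming that all alternatives are
equally attractive, see~\cite{SB07}. For general parameters,
Gra{\ss}hoff and Schwabe~\cite{GS08} solved the case of paired
comparisons of three alternatives. Kahle, R\"ottger and
Schwabe~\cite{KRS21} analyzed paired comparisons of four alternatives,
proved for all $m$ that saturated optimal designs are paths, and
described the parameters for which a given path is optimal.
In~\cite{RKS22} the same authors turned to choice sets of a fixed
size. They obtained a dual formulation through graph Laplacians and a
numerical algorithm, and for pairs they gave rational formulas for the
weights when the support is a known chordal graph. Lee and
Oh~\cite{LO26} treat sets of bounded size, in a model with covariates,
by mixed-integer programming and by a relaxation whose error depends
on the instance. To our knowledge, the literature contains no formula
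for an optimal choice design that is valid for all $m$ and all
parameters. We give such a formula when the size of the sets is free.
We then use it to determine, up to a narrow margin, how much can be
lost by using pairs or other small sets.

Section~\ref{s:setup} fixes the notation. In Section~\ref{s:nested} we
prove the first main result (Theorem~\ref{t:main}): the optimal design
offers the full set of alternatives, then the set without the most
attractive one, and so on down to an explicit threshold.
Section~\ref{s:regions} shows that the optimality regions are
polyhedral. Section~\ref{s:bounded} contains the second main result
(Theorem~\ref{t:bounded}). It gives an explicit design with sets of
size at most $k$ whose efficiency, relative to all designs, exceeds
$1-\frac{3}{2k}$ whatever the number and the attractiveness of the
alternatives. The constant $\frac32$ cannot be lowered below
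$1+\frac1e$. The proof rests on the observation that small sets can
reproduce, up to a scalar close to one, the information that a large
set would give at a tilted parameter. Section~\ref{s:fixed} treats
sets of size exactly $k$, the setting of~\cite{RKS22}, and
Section~\ref{s:discussion} discusses the use of the designs and what
remains open.

Two ingredients have close precedents outside design theory. The
linear algebra in Lemma~\ref{l:nested} is that of Ferrers graphs, for
which Ehrenborg and van Willigenburg~\cite{EvW04} counted spanning
trees and Ho~\cite{Ho26} proved an extremal property, see
Remark~\ref{r:ferrers}. The random sets in Section~\ref{s:bounded} are
those of biased reservoir sampling~\cite{Agg06}.

\section{General Setup}\label{s:setup}

We write $[j]=\{1,\dots,j\}$. Each alternative $i\in[m]$ has a
preference value $\pi_i>0$, and we put
\[
\pi(C)=\sum_{i\in C}\pi_i,\qquad S_j=\pi([j]),\qquad S_0=0.
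\]
A \emph{choice set} is a subset $C\subseteq[m]$ with at least two
elements. When $C$ is offered, the response $Y(C)\in C$ has the
distribution
\[
\mathbb{P}(Y(C)=i)=\frac{\pi_i}{\pi(C)}.
\]
The identifiable parameters are $\beta_i=\log(\pi_i/\pi_m)$ for $i<m$.
Let $f(i)$ be the $i$-th unit vector of $\RR^{m-1}$ for $i<m$, let
$f(m)=0$, and let $f(i,j)=f(i)-f(j)$. We use two elementary facts. The
vectors $f(i,j)$ along the edges of a spanning tree on $[m]$ form a
basis with determinant $\pm1$. The matrices $f(i,j)f(i,j)^T$ with
$i<j$ form a basis of the space of symmetric matrices.

The information about $\beta$ in one response is the covariance matrix
of $f(Y(C))$, that is,
\begin{equation}\label{eq:info}
M(C,\pi)=\frac{1}{\pi(C)^2}
\sum_{\substack{i,j\in C\\ i<j}}\pi_i\pi_j\,f(i,j)f(i,j)^T .
\end{equation}
Let $\XX$ be the family of all choice sets, and let $\XX_{\le k}$ and
$\XX_k$ be the families of those with at most $k$ and exactly $k$
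elements. The design region $\XX_2$ is the one in~\cite{KRS21}. A
\emph{design} $\xi$ on a design region assigns weights $w_C\ge0$ with
sum one to its members. The sets with positive weight form the
\emph{support}, and the information matrix is
$M(\xi,\pi)=\sum_C w_CM(C,\pi)$.

\begin{defn}
A design is \emph{locally $D$-optimal} at $\pi$ on a design region, or
\emph{optimal} for short, if it maximizes $\det M(\xi,\pi)$ among the
designs on that region. The \emph{efficiency} of $\xi$ relative to a
design $\xi'$ with nonsingular information matrix is
\[
\eff(\xi\mid\xi')=
\left(\frac{\det M(\xi,\pi)}{\det M(\xi',\pi)}\right)^{1/(m-1)} .
\]
\end{defn}

The reciprocal of the efficiency is the factor by which the number of
observations has to grow if $\xi$ is to match $\xi'$. We need the
equivalence theorem, see \cite{Sil80} or, for the present model,
\cite[Section~3.1]{RKS22}.

\begin{thm}[Kiefer--Wolfowitz]\label{t:KW}
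A design $\xi$ with nonsingular information matrix is optimal on a
design region if and only if $\tr(M(\xi,\pi)^{-1}M(C,\pi))\le m-1$ for
every $C$ in the region. In that case equality holds on the support
of~$\xi$.
\end{thm}

The following standard bound is the quantitative form of its
sufficiency part.

\begin{lemma}\label{l:dual}
Let $N$ be positive definite and suppose that
$\tr(N^{-1}M(C,\pi))\le1$ for all $C$ in the support of $\xi$. Then
\[
\det\big((m-1)M(\xi,\pi)\big)\le\det N .
\]
If equality holds, then $(m-1)M(\xi,\pi)=N$ and
$\tr(N^{-1}M(C,\pi))=1$ on the support of $\xi$.
\end{lemma}

\begin{proof}
The $m-1$ eigenvalues of $N^{-1/2}M(\xi,\pi)N^{-1/2}$ are nonnegative
and their sum is at most one. Their product is therefore at most
$(m-1)^{-(m-1)}$, with equality only if each of them is $1/(m-1)$.
\end{proof}

Relabeling the alternatives replaces every information matrix $M$ by
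$QMQ^T$ for a fixed $Q$ with determinant $\pm1$. Unless stated
otherwise we therefore assume
\begin{equation}\label{eq:sorted}
\pi_1\le\pi_2\le\dots\le\pi_m .
\end{equation}

\section{Nested designs}\label{s:nested}

A \emph{level vector} is a vector $u\in\RR^m$ with
$0<u_1=u_2\le u_3\le\dots\le u_m$. We always read $1/u_{m+1}$ as zero,
and we put
\[
N(u,\pi)=\sum_{j=2}^m S_j\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big)M([j],\pi).
\]
The coefficients are nonnegative, and summation by parts shows that
they add up to $\sum_{i=1}^m\pi_i/u_i$. We call $u$ \emph{normalized}
for $\pi$ if this sum is $m-1$. In that case the weights
\begin{equation}\label{eq:weights}
w_{[j]}=\frac{S_j}{m-1}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big),
\qquad 2\le j\le m,
\end{equation}
define the \emph{nested design} $\xi_u$, and
$(m-1)M(\xi_u,\pi)=N(u,\pi)$. The next lemma does not
require~\eqref{eq:sorted}.

\begin{lemma}\label{l:nested}
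For every level vector $u$ the matrix $N=N(u,\pi)$ is positive
definite, with
\begin{equation}\label{eq:det}
\det N=\frac{\pi_1}{S_m}\prod_{i=2}^m\frac{\pi_i}{u_i}.
\end{equation}
Moreover, every choice set $C$ satisfies
\begin{equation}\label{eq:trace}
\tr\big(N^{-1}M(C,\pi)\big)\le
\frac{1}{\pi(C)}\Big(\sum_{i\in C}u_i-u_1\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar f_j=\sum_{i\le j}\pi_if(i)/S_j$ and $h_j=f(j)-\bar f_{j-1}$
for $j\ge2$. Conditioning on whether $Y([j])=j$ gives
\[
S_jM([j],\pi)=S_{j-1}M([j-1],\pi)+\frac{\pi_jS_{j-1}}{S_j}\,h_jh_j^T,
\]
where $M([1],\pi)=0$. Consequently
\begin{equation}\label{eq:diagonal}
N=\sum_{l=2}^m\frac{\pi_lS_{l-1}}{u_lS_l}\,h_lh_l^T .
\end{equation}
The vector $h_l$ differs from $f(l,1)$ by a linear combination of the
$f(i,1)$ with $i<l$. Hence $h_2,\dots,h_m$ is a basis with determinant
$\pm1$, and \eqref{eq:det} follows by telescoping.

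Since $\bar f_l-\bar f_{l-1}=(\pi_l/S_l)h_l$, we have for $i<j$
\[
f(j,i)=h_j+\sum_{i<l<j}\frac{\pi_l}{S_l}h_l-\frac{S_{i-1}}{S_i}h_i,
\]
where the last term is absent for $i=1$. By \eqref{eq:diagonal},
\begin{align*}
f(i,j)^TN^{-1}f(i,j)
&=u_j\Big(\frac1{\pi_j}+\frac1{S_{j-1}}\Big)
+\sum_{i<l<j}u_l\Big(\frac1{S_{l-1}}-\frac1{S_l}\Big)
+u_i\Big(\frac1{\pi_i}-\frac1{S_i}\Big)\\
&=\frac{u_i}{\pi_i}+\frac{u_j}{\pi_j}
+\sum_{l=i}^{j-1}\frac{u_{l+1}-u_l}{S_l}.
\end{align*}
We multiply by $\pi_i\pi_j$ and sum over the pairs in $C$. By
\eqref{eq:info} this gives
\[
\pi(C)^2\tr\big(N^{-1}M(C,\pi)\big)
=\sum_{i\in C}u_i\big(\pi(C)-\pi_i\big)
+\sum_{l=1}^{m-1}(u_{l+1}-u_l)\,
\frac{\pi(C\cap[l])}{S_l}\,\pi(C\setminus[l]).
\]
As $\pi(C\cap[l])\le S_l$ and $u_{l+1}\ge u_l$, the second sum is at
most
\[
\sum_{l=1}^{m-1}(u_{l+1}-u_l)\,\pi(C\setminus[l])
=\sum_{i\in C}\pi_i(u_i-u_1).
\]
The terms $\pi_iu_i$ cancel, and \eqref{eq:trace} follows.
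\end{proof}

The function $c\mapsto\sum_{i\ge2}\max(c-\pi_i,0)$ is continuous,
vanishes for $c\le\pi_2$, and increases strictly to infinity
afterwards. So there is a unique $c>\pi_2$ with
\begin{equation}\label{eq:threshold}
\sum_{i=2}^m\max(c-\pi_i,0)=\pi_1 .
\end{equation}
Let $r\ge2$ be the largest index with $\pi_r\le c$. Then
\eqref{eq:threshold} says that $c=S_r/(r-1)$. Thus
\begin{equation}\label{eq:ustar}
u^*=(c,\dots,c,\pi_{r+1},\dots,\pi_m)
\end{equation}
is a normalized level vector. We write $\xi^*=\xi_{u^*}$.

\begin{thm}\label{t:main}
For every $m$ and every $\pi$ ordered as in \eqref{eq:sorted}, the
nested design $\xi^*$ given by \eqref{eq:weights} and \eqref{eq:ustar}
is the unique locally $D$-optimal design on $\XX$. Its support is
contained in $\{[r],[r+1],\dots,[m]\}$, and
\begin{equation}\label{eq:value}
\det\big((m-1)M(\xi^*,\pi)\big)
=\frac{\pi_1\cdots\pi_r}{S_m}\Big(\frac{r-1}{S_r}\Big)^{r-1}.
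\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:threshold}, every choice set $C$ satisfies
\[
\sum_{i\in C\setminus\{1\}}u^*_i
=\sum_{i\in C\setminus\{1\}}\big(\pi_i+\max(c-\pi_i,0)\big)
\le\pi(C\setminus\{1\})+\pi_1 .
\]
If $1\in C$, this says that $\sum_{i\in C}u_i^*-u_1^*\le\pi(C)$. If
$1\notin C$, it gives
$\sum_{i\in C}u_i^*-u_1^*\le\pi(C)+\pi_1-c<\pi(C)$, because
$\pi_1\le\pi_2<c$. With $N=N(u^*,\pi)$, inequality \eqref{eq:trace}
therefore yields $\tr(N^{-1}M(C,\pi))\le1$ for all $C$, strictly if
$1\notin C$. By Lemma~\ref{l:dual} the design $\xi^*$ is optimal, and
\eqref{eq:value} is \eqref{eq:det}.

Let $\xi$ be any optimal design. By the equality case of
Lemma~\ref{l:dual}, it has the same information matrix as $\xi^*$ and
all sets in its support contain~$1$. Put $z_C=w_C/\pi(C)^2$ and define
$z^*_C$ from $\xi^*$ in the same way. Comparing the coefficients of
$f(i,j)f(i,j)^T$ gives
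\[
\sum_{C\ni i,j}z_C=\sum_{l\ge j}z^*_{[l]}\qquad\text{for all }i<j .
\]
The right-hand side does not depend on $i$, and for $i=1$ the
left-hand side is $\sum_{C\ni j}z_C$. Hence a set in the support that
contains $j$ contains every $i<j$. The support thus consists of sets
$[l]$, and the same equations now give $z=z^*$.
\end{proof}

Many experiments include an alternative in every set, for example the
option of choosing nothing.

\begin{cor}
Suppose that alternative $1$ must belong to every choice set, that
$\pi_1>0$ is arbitrary, and that $\pi_2\le\dots\le\pi_m$. Then
\eqref{eq:weights}, \eqref{eq:threshold} and \eqref{eq:ustar} define
the unique optimal design on this region.
\end{cor}

\begin{proof}
The inequality $\pi_1\le\pi_2$ was used only for sets that do not
contain~$1$.
\end{proof}

Under $\xi^*$, alternative $i$ is chosen with overall probability
$\pi_i/((m-1)u_i^*)$. This is $1/(m-1)$ for all $i>r$. So the optimal
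design withholds the attractive alternatives just often enough that
they are all chosen equally often. One may see this as an exact
counterpart of the utility balance recommended in~\cite{HZ96}, with
the balance holding over the experiment and not within each set.

\begin{remark}\label{r:ferrers}
Join alternative $i$ to each set $C\ni i$ by an edge of weight
$\pi_iw_C/\pi(C)$. The information matrix is a Schur complement of the
reduced Laplacian of this bipartite graph, and nested designs
correspond to Ferrers graphs. In this language \eqref{eq:det} is the
weighted spanning tree formula of~\cite{EvW04}. Inequality
\eqref{eq:trace} is a weighted form of the trace estimate with which
Ho~\cite{Ho26} proved Ehrenborg's Ferrers bound, and the optimality
part of Theorem~\ref{t:main} can also be derived from the polynomial
version of that bound, see \cite{CP26} and \cite[Corollary~5.3]{Ho26}.
The fact that nested sets can reproduce the choice probabilities of
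any mixture of sets is known in assortment planning~\cite{Top13}.
\end{remark}

\section{Optimality Regions of nested designs}\label{s:regions}

In the following theorem the alternatives are not assumed to be
ordered. A \emph{chain} is a sequence
$C_1\subsetneq\dots\subsetneq C_t=[m]$ of choice sets. Its
\emph{region of optimality} is the set of $\pi\in\RR_{>0}^m$ for which
it is the support of the optimal design on $\XX$. By
Theorem~\ref{t:main} these regions partition the parameter space. We
write $\mathbf 1_B$ for the indicator vector of $B\subseteq[m]$.

\begin{thm}\label{t:regions}
The region of optimality of a chain consists of the $\pi$ that take a
constant value $c_l$ on $C_l\setminus C_{l-1}$ for $l=2,\dots,t$ and
satisfy
\begin{equation}\label{eq:region}
\max_{i\in C_1}\pi_i\le\frac{\pi(C_1)}{|C_1|-1}<c_2<\dots<c_t .
\end{equation}
It is not empty, and its closure is the simplicial cone generated by
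the vectors $\mathbf 1_{[m]\setminus\{i\}}$ for $i\in C_1$ and
$\mathbf 1_{[m]\setminus C_l}$ for $l<t$. The number of
full-dimensional regions is $\sum_{r=2}^m m!/r!$.
\end{thm}

\begin{proof}
After ordering, \eqref{eq:weights} shows that the support of $\xi^*$
consists of $[r]$, $[m]$ and the sets $[j]$ with $r<j<m$ and
$\pi_j<\pi_{j+1}$. So the conditions are necessary. If they hold, then
$c_1=\pi(C_1)/(|C_1|-1)$ solves \eqref{eq:threshold} and $C_1=[r]$
after ordering, so they are sufficient.

For such a $\pi$ the numbers $d_i=c_1-\pi_i$, $i\in C_1$, are
nonnegative with sum $c_1$. Hence
\[
\pi=\sum_{i\in C_1}d_i\mathbf 1_{[m]\setminus\{i\}}
+\sum_{l=1}^{t-1}(c_{l+1}-c_l)\mathbf 1_{[m]\setminus C_l}.
\]
Conversely, for any linear combination $\pi$ of these vectors the same
formulas recover the coefficients. So the vectors are linearly
independent, and their combinations with positive coefficients satisfy
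\eqref{eq:region}. The dimension $|C_1|+t-1$ equals $m$ exactly if
every step of the chain adds one alternative. There are $m!/r!$ such
chains with $|C_1|=r$.
\end{proof}

\begin{example}
For four alternatives there are $1+4+12=17$ full-dimensional regions.
Under \eqref{eq:sorted} the complete solution is as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
\text{parameters}&3w_{[2]}&3w_{[3]}&3w_{[4]}\\\hline
2\pi_4\le S_3&0&0&3\\
\pi_3\le S_2\text{ and }S_3<2\pi_4&0&2-S_3/\pi_4&S_4/\pi_4\\
S_2<\pi_3&1-S_2/\pi_3&S_3/\pi_3-S_3/\pi_4&S_4/\pi_4
\end{array}
\]
For $\pi=(1,2,4,8)$ the three weights are $\frac2{24}$, $\frac7{24}$
and $\frac{15}{24}$.
\end{example}

\section{Choice sets of bounded size}\label{s:bounded}

The design $\xi^*$ always uses the full set $[m]$, while respondents
can often handle only a few alternatives at once. The worst-case
efficiency of sets of size at most $k$ is
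\[
\EE_k=\inf_{m\ge k}\ \inf_{\pi}\
\max_{\xi\text{ on }\XX_{\le k}}\eff(\xi\mid\xi^*).
\]

\begin{thm}\label{t:bounded}
Let $k\ge2$ and $\gamma_k=(1-\frac1k)(1-\frac1{2k})$. For every
$m\ge k$ and every $\pi$, the design \eqref{eq:design} below, with
$u=u^*$ and $s=2$, is supported on $\XX_{\le k}$ and has efficiency at
least $\gamma_k$ relative to $\xi^*$. Furthermore,
\begin{equation}\label{eq:bounds}
\Big(1-\frac1k\Big)\Big(1-\frac1{2k}\Big)\le\EE_k\le
\Big(1-\frac1k\Big)\min_{n\ge2}\Big(\frac kn\Big)^{1/n},
\end{equation}
where $n$ runs over the integers.
\end{thm}

For large $k$ we may take $n$ close to $ek$, so that $1-\EE_k$ lies
between $(1+\frac1e+o(1))/k$ and $\frac{3}{2k}$. The two bounds,
rounded outwards, are already close for small $k$:
\[
\begin{array}{c|ccccc}
k&2&3&4&5&10\\\hline
\text{lower bound}&0.375&0.555&0.656&0.720&0.855\\
\text{upper bound}&0.417&0.590&0.685&0.744&0.868
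\end{array}
\]

\subsection{Replacing a large set by small ones}

One cannot prove the lower bound by approximating each $M([j],\pi)$
from below with small sets. If $j-1$ equal alternatives compete with a
far more attractive one, then $[j]$ carries about $(j-1)/(k-1)$ times
as much information on the gap as any subset of size $k$. We show that
this obstruction disappears once the parameter is tilted.

Fix integers $2\le s\le k\le m$ and put
\[
\eta=\frac{k}{k-1},\qquad x_i=\max(i-s,0),\qquad
a_i=\eta^{x_i}\pi_i,\qquad A_j=a_1+\dots+a_j .
\]
Take $k$ slots and place the alternatives $1,\dots,s$ in distinct
slots. For $j=s+1,\dots,m$ in turn, place $j$ in an independent
uniformly chosen slot and discard the previous occupant, if there is
one. For $s\le j\le m$ let $R_j$ be the set of occupants after $j$ has
been placed, and let $P_j$ be its distribution. Then
$s\le|R_j|\le k$. Define nonnegative measures $\nu_j$ on choice sets
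and numbers $K_j$ by
\[
\nu_j=\eta^{2x_j}P_j+\frac1{(k-1)^2}\sum_{l=s}^{j-1}\eta^{2x_l}P_l,
\qquad K_j=\sum_C\nu_j(C)\,\pi(C)^2 .
\]
Let $\zeta_j$ be the design with weights $\nu_j(C)\pi(C)^2/K_j$.

\begin{lemma}\label{l:simulate}
For $s\le j\le m$ we have
\[
M(\zeta_j,\pi)=\frac{A_j^2}{K_j}\,M([j],a)
\qquad\text{and}\qquad
\frac{A_j^2}{K_j}\ge1-\frac1{2k}.
\]
\end{lemma}

\begin{proof}
For a signed measure $\mu$ on choice sets, let $\mu[i,l]$ be the total
mass of the sets that contain $i$ and $l$, where $i=l$ is allowed. In
each step a given occupant survives with probability
$1-\frac1k=\eta^{-1}$, and two given occupants both survive with
probability $1-\frac2k$. In particular
\begin{equation}\label{eq:survival}
P_j[i,i]=\eta^{x_i-x_j}\qquad\text{for }i\le j .
\end{equation}
Let $s\le j<m$. Since $1-(k-1)^{-2}=\eta^2(1-\frac2k)$, the difference
$\delta=\nu_{j+1}-\nu_j$ equals
\[
\delta=\eta^{2x_{j+1}}\Big(P_{j+1}-\big(1-\tfrac2k\big)P_j\Big).
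\]
The alternative $j+1$ always lies in $R_{j+1}$ and never in $R_j$.
For distinct $i,l\le j$ we therefore obtain
\begin{equation}\label{eq:increments}
\begin{aligned}
\delta[i,l]&=0,&\qquad
\delta[i,j+1]&=\eta^{x_i+x_{j+1}},\\
\delta[i,i]&=\frac{\eta^{x_i+x_{j+1}}}{k-1},&
\delta[j+1,j+1]&=\eta^{2x_{j+1}} .
\end{aligned}
\end{equation}
The measure $\nu_s$ is the unit mass at $[s]$. By induction, the first
line of \eqref{eq:increments} gives $\nu_j[i,l]=\eta^{x_i+x_l}$ for
all $i<l\le j$ and $s\le j\le m$. With \eqref{eq:info} we conclude
that
\[
K_jM(\zeta_j,\pi)
=\sum_{i<l\le j}\nu_j[i,l]\,\pi_i\pi_l\,f(i,l)f(i,l)^T
=\sum_{i<l\le j}a_ia_l\,f(i,l)f(i,l)^T=A_j^2M([j],a).
\]

It remains to bound $K_j=\sum_{i,l}\pi_i\pi_l\,\nu_j[i,l]$. We have
$K_s=A_s^2$. By \eqref{eq:increments} and \eqref{eq:sorted},
\[
K_{j+1}-K_j
=a_{j+1}^2+2a_{j+1}A_j+\frac{\eta^{x_{j+1}}}{k-1}\sum_{i\le j}\pi_ia_i
\le A_{j+1}^2-A_j^2+\frac{a_{j+1}A_j}{k-1}.
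\]
The expected size of $R_j$ is at most $k$, so \eqref{eq:survival}
gives $\sum_{i\le j}\eta^{x_i}\le k\eta^{x_j}$. Using
\eqref{eq:sorted} again,
$A_j\le k\eta^{x_j}\pi_{j+1}=(k-1)a_{j+1}$. Hence
\[
A_{j+1}^2-A_j^2=a_{j+1}(2A_j+a_{j+1})\ge(2k-1)\frac{a_{j+1}A_j}{k-1}.
\]
It follows that $K_{j+1}-K_j\le\frac{2k}{2k-1}(A_{j+1}^2-A_j^2)$, and
by summation $K_j\le\frac{2k}{2k-1}A_j^2$.
\end{proof}

Now let $u$ be a level vector that is normalized for $\pi$ and
satisfies $u_1=\dots=u_s$. Put $\tilde u_i=\eta^{x_i}u_i$ and
\begin{equation}\label{eq:design}
\xi_u^{k,s}=\sum_{j=s}^m\frac{A_j}{m-1}
\Big(\frac1{\tilde u_j}-\frac1{\tilde u_{j+1}}\Big)\,\zeta_j .
\end{equation}

\begin{prop}\label{p:compress}
The mixture $\xi_u^{k,s}$ is a design whose choice sets have between
$s$ and $k$ elements, and $\eff(\xi_u^{k,s}\mid\xi_u)\ge\gamma_k$.
\end{prop}

\begin{proof}
We have $a_i/\tilde u_i=\pi_i/u_i$, so $\tilde u$ is a level vector
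that is normalized for $a$. Also $\tilde u_1=\dots=\tilde u_s$. The
coefficients in \eqref{eq:design} are thus the weights of a nested
design for the parameter $a$, and they sum to one. By
Lemma~\ref{l:simulate},
\[
(m-1)M(\xi_u^{k,s},\pi)\succeq\Big(1-\frac1{2k}\Big)N(\tilde u,a)
\]
in the Loewner order. Finally, $a_1=\pi_1$ and
$A_m\le\eta^{m-1}S_m$, so \eqref{eq:det} gives
\[
\det N(\tilde u,a)=\frac{S_m}{A_m}\det N(u,\pi)
\ge\Big(1-\frac1k\Big)^{m-1}\det N(u,\pi).\qedhere
\]
\end{proof}

Although the tilt changes the parameter by factors that are
exponential in $m$, it enters the determinant only through the single
ratio $S_m/A_m$. This is why the bound is uniform.

\begin{example}
For $k=s=2$ the design $\zeta_j$ gives the pair $\{i,l\}\subseteq[j]$
a weight proportional to $2^{x_i+x_l}(\pi_i+\pi_l)^2$. With $u=u^*$,
formula \eqref{eq:design} is then a Bradley--Terry paired comparison
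design that needs at most $8/3$ times as many observations as any
design with choice sets of any size.
\end{example}

\subsection{Unfavorable parameters}

The upper bound comes from groups of equal alternatives that lie far
apart.

\begin{proof}[Proof of Theorem~\ref{t:bounded}]
The first assertion and the lower bound in \eqref{eq:bounds} follow
from Proposition~\ref{p:compress}. For the upper bound fix $n\ge2$ and
$t\ge k$, let $m=tn$, and split $[m]$ into consecutive blocks
$B_1,\dots,B_t$ of size $n$. Let $\pi_i=T^p$ for $i\in B_p$. We let
$T\to\infty$, and the implied constants may depend on $k$, $n$
and~$t$.

Choose $b_p\in B_p$. The vectors $f(i,b_p)$ with
$i\in B_p\setminus\{b_p\}$ and the vectors $f(b_p,b_{p+1})$ belong to
a spanning tree, so they form a basis with determinant $\pm1$. Define
a positive definite $N$ by prescribing the Gram matrix of this basis
for the inner product given by $N^{-1}$. It is block diagonal, with
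the block $\eta(I+J)$ of size $n-1$ for each $B_p$, where $J$ is the
matrix of ones, and with the entry $T/(k-1)$ for each
$f(b_p,b_{p+1})$. Then
\[
\det N=\frac{1}{(n\eta^{n-1})^{t}}\Big(\frac{k-1}{T}\Big)^{t-1}.
\]
The number $f(i,j)^TN^{-1}f(i,j)$ equals $2\eta$ for distinct $i,j$ in
the same block, and it equals $(q-p)T/(k-1)+O(1)$ for $i\in B_p$ and
$j\in B_q$ with $p<q$.

Let $C\in\XX_{\le k}$ and let $B_q$ be the last block that it meets.
Say $C$ has $g$ elements in $B_q$ and $g'\le k-g$ elements in
$B_{q-1}$, with $g'=0$ if $q=1$. Then $\pi(C)=gT^q(1+O(1/T))$. Apart
from the pairs within $B_q$ and those between $B_{q-1}$ and $B_q$, all
pairs in $C$ have $\pi_i\pi_j\le T^{2q-2}$. By \eqref{eq:info},
\[
\tr\big(N^{-1}M(C,\pi)\big)
=\frac{\eta(g-1)}{g}+\frac{g'}{g(k-1)}+O(1/T)\le1+O(1/T).
\]
Lemma~\ref{l:dual}, applied to a multiple $(1+O(1/T))N$, shows that
$\det((m-1)M(\xi,\pi))\le(1+O(1/T))\det N$ for all designs $\xi$ on
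$\XX_{\le k}$.

For $T>2$ we have $r=n$, and \eqref{eq:value} gives
\[
\det\big((m-1)M(\xi^*,\pi)\big)
=\frac{T}{S_m}\Big(1-\frac1n\Big)^{n-1}
\ge\frac{1-O(1/T)}{e\,n\,T^{t-1}}.
\]
We divide the two estimates and let $T\to\infty$ to get
\[
\EE_k^{\,tn-1}\le\frac{en}{k-1}\Big(\frac{k-1}{n\eta^{n-1}}\Big)^{t}
=\frac{en}{k-1}\Big(\frac{k}{n\eta^{n}}\Big)^{t}.
\]
Taking roots and letting $t\to\infty$ yields
$\EE_k\le\eta^{-1}(k/n)^{1/n}$.
\end{proof}

\section{Choice sets of fixed size}\label{s:fixed}

We now work on $\XX_k$ with $k<m$. We first treat the smallest and the
largest possible supports, and then arbitrary parameters. For a design
with nonsingular information matrix put
\[
\Gamma_{ij}=\frac{f(i,j)^TM(\xi,\pi)^{-1}f(i,j)}{m-1}.
\]
As in~\cite{RKS22}, the conditions of Theorem~\ref{t:KW} become linear
inequalities:
\begin{equation}\label{eq:linear}
\sum_{\substack{i,j\in C\\ i<j}}\pi_i\pi_j\Gamma_{ij}\le\pi(C)^2
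\qquad\text{for all }C\in\XX_k .
\end{equation}

\subsection{Hypertrees}

The matrix $M(C,\pi)$ has rank $k-1$, so a nonsingular information
matrix requires at least $(m-1)/(k-1)$ choice sets. A support that
achieves this number is a \emph{hypertree}. For $k=2$ these are the
supports of the nonsingular saturated designs, and every path is
optimal for some parameter~\cite{KRS21}. This turns out to be special
to pairs.

\begin{prop}\label{p:hypertree}
If $3\le k<m$, then no optimal design on $\XX_k$ is supported on a
hypertree.
\end{prop}

\begin{proof}
Suppose that $\xi$ is such a design, and write $M=M(\xi,\pi)$. The
ranges $V_C=\operatorname{span}\{f(i,j):i,j\in C\}$ of the matrices
$M(C,\pi)$, for $C$ in the support, form a direct sum decomposition of
$\RR^{m-1}$. Fix such a $C$ and distinct $i,j\in C$. Define
$y\in\RR^C$ by $y_i=\pi(C)/\pi_i$, $y_j=-\pi(C)/\pi_j$, and $y_l=0$
otherwise. There is a vector $z$ that is orthogonal to the other
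summands and satisfies $z^Tf(l,l')=y_l-y_{l'}$ for $l,l'\in C$. The
random variable $y_{Y(C)}$ has mean zero, so its covariance with
$f(Y(C))$ is $f(i,j)$. This means that $Mz=w_Cf(i,j)$. Hence the
summands are orthogonal with respect to $M^{-1}$, and
$f(i,j)^TM^{-1}f(i,j)=(y_i-y_j)/w_C$. Summing over the pairs in $C$,
equality in Theorem~\ref{t:KW} becomes $(k-1)/w_C=m-1$. Therefore
\[
\Gamma_{ij}=b_C\Big(\frac1{\pi_i}+\frac1{\pi_j}\Big)
\quad\text{for distinct }i,j\in C,\qquad
\text{where } b_C=\frac{\pi(C)}{k-1}.
\]

The support is connected and has at least two sets. So two of them,
$C$ and $C'$, intersect, and they do so in a single alternative $v$
because $V_C\cap V_{C'}=0$. By orthogonality,
$\Gamma_{ij}=\Gamma_{iv}+\Gamma_{vj}$ for $i\in C\setminus\{v\}$ and
$j\in C'\setminus\{v\}$. Let $E$ consist of a least attractive element
of $C\setminus\{v\}$, let $E'$ consist of $k-2$ least attractive
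elements of $C'\setminus\{v\}$, and let $D=E\cup\{v\}\cup E'\in\XX_k$.
In the left-hand side of \eqref{eq:linear} for $D$, the coefficient of
$b_C$ is
\[
\sum_{i\in E}\big(\pi(D)-\pi_i\big)
+\frac{\pi(E)\big(\pi_v+\pi(E')\big)}{\pi_v}
=|E|\,\pi(D)+\frac{\pi(E)\pi(E')}{\pi_v},
\]
and symmetrically for $b_{C'}$. Since $E$ and $E'$ are not empty, the
left-hand side exceeds $(|E|b_C+|E'|b_{C'})\pi(D)$. By the choice of
$E$ and $E'$,
\[
\pi(D)\le\pi_v+|E|\,\frac{\pi(C)-\pi_v}{k-1}
+|E'|\,\frac{\pi(C')-\pi_v}{k-1}=|E|b_C+|E'|b_{C'} .
\]
So $D$ violates \eqref{eq:linear}.
\end{proof}

\subsection{Full support}

Let $2\le k\le m-2$. A fully supported optimal design satisfies all
$\binom mk$ conditions \eqref{eq:linear} with equality, although there
are only $\binom m2$ unknowns. The system is nevertheless solvable.
Indeed, the numbers
\[
\bar\Gamma_{ij}=2+\frac1{k-1}\Big(\frac{\pi_i}{\pi_j}+\frac{\pi_j}{\pi_i}\Big),
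\qquad i\ne j,
\]
satisfy, for every $C\in\XX_k$,
\begin{equation}\label{eq:identity}
\sum_{\substack{i,j\in C\\ i<j}}\pi_i\pi_j\bar\Gamma_{ij}
=2\sum_{\substack{i,j\in C\\ i<j}}\pi_i\pi_j+\sum_{i\in C}\pi_i^2
=\pi(C)^2 .
\end{equation}
Put $\bar\Gamma_{ii}=0$, and let $\Sigma$ be the matrix with entries
$\frac12(\bar\Gamma_{im}+\bar\Gamma_{jm}-\bar\Gamma_{ij})$ for
$i,j<m$. It is the unique symmetric matrix with
$f(i,j)^T\Sigma f(i,j)=\bar\Gamma_{ij}$. Where $\Sigma$ is invertible,
define rational functions $y_{ij}$ of $\pi$ by
\[
\frac{\Sigma^{-1}}{m-1}=\sum_{i<j}y_{ij}\,\pi_i\pi_j\,f(i,j)f(i,j)^T,
\]
and consider the linear system
\begin{equation}\label{eq:cliques}
\sum_{C\in\XX_k,\ C\ni i,j}z_C=y_{ij},\qquad 1\le i<j\le m .
\end{equation}

\begin{thm}\label{t:full}
Let $2\le k\le m-2$.
\begin{enumerate}
\item If $\Sigma$ is positive definite and \eqref{eq:cliques} has a
nonnegative solution, then the optimal designs on $\XX_k$ are exactly
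those with weights $w_C=z_C\pi(C)^2$ for such a solution.
\item There is an optimal design with full support if and only if
$\Sigma$ is positive definite and \eqref{eq:cliques} has a positive
solution.
\item One solution of \eqref{eq:cliques} is
$z_C=\sum_{i<j}\omega_{|C\cap\{i,j\}|}\,y_{ij}$, where
\[
\omega_2=\binom{m-2}{k-2}^{-1},\quad
\omega_1=-\frac{k-2}{k-1}\binom{m-2}{k-1}^{-1},\quad
\omega_0=\frac{k-2}{k}\binom{m-2}{k}^{-1}.
\]
In a neighborhood of $\pi=(1,\dots,1)$ it gives an optimal design with
full support whose weights are rational functions of $\pi$.
\end{enumerate}
\end{thm}

\begin{proof}
For a nonnegative solution $z$, the weights $w_C=z_C\pi(C)^2$ satisfy
$\sum_Cw_CM(C,\pi)=\Sigma^{-1}/(m-1)$. By \eqref{eq:identity} we have
$\tr(\Sigma M(C,\pi))=1$ for all $C\in\XX_k$. So the weights sum to
one, and Lemma~\ref{l:dual} with $N=\Sigma^{-1}$ shows that the design
is optimal and that every optimal design has this information matrix.
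This proves~(1).

Next, sum $\omega_{|C\cap\{i,j\}|}$ over all $C\in\XX_k$ that contain
a given pair. The result is $1$ if the pair is $\{i,j\}$. It is
$\frac{k-2}{m-2}-\frac{k-2}{m-2}=0$ if the pair meets $\{i,j\}$ in one
element. If the pair is disjoint from $\{i,j\}$, it is
\[
\frac{(k-2)(k-3)-2(k-2)^2+(k-2)(k-1)}{(m-2)(m-3)}=0 .
\]
Thus the formula in (3) solves \eqref{eq:cliques} for every right-hand
side, which recovers the known fact that the system has full row
rank~\cite{Got66}. At $\pi=(1,\dots,1)$ we have
$\Sigma=\frac{k}{k-1}(I+J)$, and the $y_{ij}$ are equal and positive.
Then the $z_C$ are equal, and hence positive. Continuity and (1)
give~(3).

One direction of (2) follows from (1). Conversely, let an optimal
design have full support. By equality in \eqref{eq:linear} and by
\eqref{eq:identity}, the numbers
$\pi_i\pi_j(\Gamma_{ij}-\bar\Gamma_{ij})$ sum to zero over the pairs
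in each $C\in\XX_k$. Full row rank forces them to vanish. So the
information matrix is $\Sigma^{-1}/(m-1)$, and $z_C=w_C/\pi(C)^2$ is a
positive solution of \eqref{eq:cliques}.
\end{proof}

For $k=2$ the rationality of the weights was conjectured
in~\cite{KRS21} and follows from~\cite{RKS22}. For equal preference
values, \eqref{eq:cliques} is the balance condition of an incomplete
block design.

\subsection{Arbitrary parameters}

The construction of Section~\ref{s:bounded} produces sets of size
exactly $k$ when all slots are filled from the start. Let $r$ be as in
Theorem~\ref{t:main}, and put
\[
u=u^*\quad\text{if }k\le r,\qquad\qquad
u=\Big(\frac{S_k}{k-1},\dots,\frac{S_k}{k-1},\pi_{k+1},\dots,\pi_m\Big)
\quad\text{if }k>r .
\]

\begin{thm}\label{t:fixed}
Let $2\le k<m$ and $\alpha=\min(\frac12,\frac{k-1}{m-1})$. For every
$\pi$, the design $\xi_u^{k,k}$ is supported on $\XX_k$, and its
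efficiency relative to an optimal design on $\XX_k$ is at least
\[
\gamma_k\,\alpha^\alpha(1-\alpha)^{1-\alpha}.
\]
If $k\le r$, the efficiency is at least $\gamma_k$.
\end{thm}

The factor $\alpha^\alpha(1-\alpha)^{1-\alpha}$ is at least $\frac12$
and tends to one as $k/m\to0$.

\begin{proof}
For $k\le r$ apply Proposition~\ref{p:compress} and
Theorem~\ref{t:main}. Let $k>r$. Then
$S_k=(r-1)c+\pi_{r+1}+\dots+\pi_k\le(k-1)\pi_{k+1}$, so $u$ is a level
vector, and it is normalized. Put $u_i'=\alpha u_i$ for $i\le k$ and
$u_i'=(1-\alpha)u_i$ for $i>k$. This is a level vector because
$\alpha\le\frac12$. Every $C\in\XX_k$ has $\pi(C)\ge S_k$, and hence
\[
\sum_{i\in C}u_i'-u_1'\le\alpha S_k+(1-\alpha)\pi(C)\le\pi(C).
\]
By Lemmas~\ref{l:dual} and~\ref{l:nested}, every design $\xi$ on
$\XX_k$ satisfies
\[
\det\big((m-1)M(\xi,\pi)\big)\le\det N(u',\pi)
=\frac{\det N(u,\pi)}{\alpha^{k-1}(1-\alpha)^{m-k}} .
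\]
For either value of $\alpha$, the $(m-1)$-th root of the denominator
is $\alpha^\alpha(1-\alpha)^{1-\alpha}$. Proposition~\ref{p:compress}
completes the proof.
\end{proof}

\section{Discussion}\label{s:discussion}

The designs above need only a rough estimate of the parameters.
Suppose that each $\log\pi_i$ is known up to an error $\varepsilon$.
Then each choice probability is known up to a factor
$e^{2\varepsilon}$. A variance is the minimum of the mean squared
deviation from a constant, so every information matrix is known up to
the same factor in the Loewner order. A design computed from the
estimate therefore keeps its efficiency guarantee up to the factor
$e^{-4\varepsilon}$, independently of $m$ and $k$.

Theorem~\ref{t:main} also measures what is lost by always offering all
alternatives. We have $\det M([m],\pi)=\pi_1\cdots\pi_m/S_m^m$ and
$u_2^*+\dots+u_m^*=S_m$. By \eqref{eq:det}, the efficiency of this
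design is the geometric mean of $u_2^*,\dots,u_m^*$ divided by their
arithmetic mean. It equals one exactly if no alternative has a share
$\pi_i/S_m$ above $1/(m-1)$. For ten alternatives with $\pi_i=2^i$ it
is about $0.29$. In this case Theorem~\ref{t:bounded} shows that well
chosen pairs are more informative than the full set.

We have not found the exact optimum on $\XX_k$ outside the range of
Theorem~\ref{t:full}, and the bounds in \eqref{eq:bounds} do not meet.
The construction uses the same tilt $\eta$ at every step. A tilt that
adapts to the gaps between the preference values might close the
remaining distance.

\begin{prob}
Decide whether $\EE_k$ equals the upper bound in \eqref{eq:bounds}.
For paired comparisons this would mean that $\EE_2=80^{-1/5}$, with
widely separated groups of five equal alternatives as the worst case.
\end{prob}

\end{document}
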